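# BIOLOGICAL VERSUS TECHNICAL REPLICATION IN OPTIMAL DESIGNS FOR MICROARRAY EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

We study when a subject should be used more than once in a microarray experiment, under the linear model with fixed slide effects, random subject effects and constant variance components. For any number $k$ of channels per slide, every design is shown to be dominated, in the Loewner order, by an approximate design with the same number of slides and no reuse of subjects. Next, a subject is taken to cost $c$ times as much as a slide. With two channels, approximate designs without reuse remain optimal, for every treatment structure and all the usual criteria, as long as $c\le \kappa/(\kappa^2+2\kappa+3)$, where $\kappa$ is the ratio of measurement variance to biological variance. This threshold is sharp. Its $k$-channel version is exact for permutation invariant criteria with at least $2k-1$ treatments. The remaining results concern two channels. Strictly below the threshold, every exact weighted $A$-optimal design avoids reuse, provided the budget buys a sufficiently large whole number of slides with fresh subjects. This can fail in small experiments. Above the threshold, for $\kappa\le 1/5$ and permutation invariant criteria, star-shaped designs are approximate-theory optimal over explicit ranges of $c$.

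**1. Introduction.** A treatment in a microarray experiment can be replicated in two ways. A biological replicate comes from a new subject, whereas a technical replicate measures an earlier subject again. Biological replicates are usually preferred because they average out the variation among subjects. This reasoning is incomplete when the data are comparisons within slides. A subject shared by two slides cancels from a comparison of its two partners, so that reuse can also remove biological variation. Reuse saves the cost of a subject as well.

Dobbin and Simon (2002) compared reference, loop and balanced block designs when either the slides or the subjects are limited. Speed and Yang (2002) examined how the correlation between technical replicates affects direct and indirect comparisons. Kerr (2003) compared several layouts and brought in the costs of subjects and assays. Related work includes Cui and Churchill (2003) on allocation of resources, Landgrebe, Bretz and Brunner (2004) on two-sample designs, and Tsai, Liao and Chai (2006) on designs with technical replicates. These studies concern particular layouts, treatment structures or criteria. To our knowledge, no comparison covering all patterns of reuse and all treatment structures has been available.

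Our starting point is Banerjee and Mukerjee (2008), hereafter BM, on factorial designs under the baseline parametrization. Their optimality results, and the general constructions of Zhang and Mukerjee (2012), assume uncorrelated slides, as obtained with biological replication. In their Section 6.1, BM enumerated all patterns of reuse for the $2\times2$ factorial in four slides. From this and from partial enumerations, they suggested that purely biological replication is also the efficient choice. They left open the problem in which subjects have a cost. The following example shows that the suggestion needs qualification even when subjects are free.

EXAMPLE 1. In a $2\times3$ factorial with treatment effects $\tau_{ij}$, the baseline parameters are $\theta_{10}=\tau_{10}-\tau_{00}$, $\theta_{0j}=\tau_{0j}-\tau_{00}$ and $\theta_{1j}=\tau_{1j}-\tau_{10}-\tau_{0j}+\tau_{00}$ $(j=1,2)$. By Table 2 of BM, the design
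$$\{(01,00),(02,00),(10,00),(11,01),(12,02),(11,10)\}$$
minimizes the weighted sum of their variances among six-slide designs without reuse, when the interactions have weight 1, 2 or 3. Let $\gamma^2$ be the biological variance and $\sigma^2$ the variance of a log ratio $y_{a,b}$.

Now use the same subject for treatment $00$ on the first two slides. Up to scale, the only linear function of the data with expectation zero is
$$Z=y_{01,00}+y_{11,01}-y_{11,10}-y_{10,00},$$
and its variance remains $4\sigma^2$. A best linear unbiased estimator is any linear unbiased estimator minus its regression on $Z$. Four of the five parameters can be estimated without $y_{02,00}$, so their variances are unchanged. Since $\operatorname{Cov}(y_{02,00},Z)=\gamma^2$, the variance for $\theta_{02}$ falls from $\sigma^2$ to $\sigma^2-\gamma^4/(4\sigma^2)$. Thus, for every known variance ratio, reuse improves on the best design without reuse.

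We show that, when subjects are free, such gains arise only because slides come in whole numbers. We then determine how expensive a subject must be before reuse gives an advantage that survives in large experiments.

Section 2 describes the model. Section 3 gives a complete class theorem for a fixed number of slides, and a sharp bound on the information lost at each reuse. Section 4 derives the cost threshold and a result for exact designs. Section 5 deals with costs above the threshold, and Section 6 with robustness and open issues. The proofs are collected at the end. They use graph Laplacians, independent percolation and covering graphs.

**2. Experimental setup.**

2.1. *The model.* There are $v\ge2$ treatments, and each slide has $k\ge2$ channels. For cDNA microarrays $k=2$, while larger $k$ covers multiplexed assays. A *design* $d$ consists of $N$ slides, $m$ subjects, each belonging to one treatment, and an assignment of a subject to every channel. Each subject is used at least once, and no other restriction is imposed. The number of technical replicates is
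$$R=kN-m.$$
The design is called *biological* if $R=0$.

For a given gene, the log intensity in a channel is the sum of a fixed slide effect, a treatment effect, a subject effect and a measurement error. The subject effects have variance $\gamma^2>0$ and the errors have variance $\delta^2/k>0$. All of these random terms have mean zero and are uncorrelated. For $k=2$, a log ratio has variance $2\gamma^2+\delta^2$, as in BM. Put
$$\kappa=\delta^2/\gamma^2,\qquad f(\lambda)=\frac{\lambda}{\lambda+\kappa},\qquad p=f(k).$$

Take $k-1$ orthonormal contrasts within each slide and multiply them by $\sqrt k$. The resulting data have the form $B(P\tau+u)+\varepsilon$. Here $P$ is the $m\times v$ incidence matrix of subjects and treatments, $u$ is the vector of subject effects, and $\operatorname{Cov}(\varepsilon)=\delta^2I$. Let $Z_b$ be the incidence matrix of channels and subjects for slide $b$, and let $J$ denote a matrix of ones. Then
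$$L=B^TB=\sum_b Z_b^T(kI-J)Z_b .$$
For $k=2$, this is the Laplacian of the graph whose vertices are the subjects and whose edges are the slides. Omitting the factor $\gamma^{-2}$, the information matrix for $\tau$ under generalized least squares is
$$C_d=P^TB^T(\kappa I+BB^T)^{-1}BP=P^Tf(L)P. \tag{1}$$

A slide with $k$ fresh subjects, whose treatments form the list $S$, contributes $pP_S^T(I-J/k)P_S$, where $P_S$ is its $k\times v$ incidence matrix. Treatments may recur in $S$. A *design measure* $\pi$ is a probability distribution on such lists, and $M(\pi)$ denotes the mean of these contributions. Thus $NM(\pi)$ is the information matrix of an approximate biological design in $N$ slides. We write $\preceq$ for the Loewner order.

2.2. *Design criteria.* A *criterion* $\psi$, to be minimized, is a function on the nonnegative definite $v\times v$ matrices with zero row sums. It takes values in $(0,\infty]$ and is finite somewhere. It is convex, lower semicontinuous and nonincreasing in the Loewner order, with $\psi(aC)=\psi(C)/a$ for $a>0$. Write $\psi^*=\min_\pi\psi(M(\pi))$.

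Under any treatment model $\tau=\mu1+X\theta$ with $\theta$ identifiable, the information matrix for $\theta$ is $X^TCX$. The $D$- and $E$-criteria for $\theta$ can be written in the above form, and so can
$$\psi(C)=\operatorname{tr}\{W(X^TCX)^{-1}\},\qquad W\text{ positive definite}. \tag{2}$$
This covers the $w$-criterion of BM, all parametrizations of a factorial, and models in which some interactions are absent.

A criterion is *symmetric* if it is invariant under permutations of the treatments. Examples are the average variance of pairwise contrasts, and the $D$-criterion for a full factorial under any parametrization. Averaging over permutations, as in Kiefer (1975), shows that a symmetric criterion satisfies
$$\psi(C)\ge \psi_0/\operatorname{tr}C \tag{3}$$
for a constant $\psi_0$, with equality when $C$ is a multiple of $I-J/v$.

**3. A fixed number of slides.**

3.1. *A complete class theorem.* The first result places no restriction on the treatments or on the pattern of reuse.

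RESULT 1. *For every $k\ge2$, every $\kappa>0$ and every design $d$ with $N$ slides, there is a design measure $\pi$ such that*
$$C_d\preceq NM(\pi).$$
*Consequently, $\psi(C_d)\ge\psi^*/N$ for every criterion $\psi$.*

The matrix $M(\pi)$ depends on $\kappa$ only through the factor $p$, so an optimal measure can be found without knowing $\kappa$. Moreover, any efficiency bound calculated against an optimal measure, as in BM or Zhang and Mukerjee (2012), remains valid against all designs with technical replicates and the same number of slides.

REMARK 1. When no subject occurs twice on one slide, the measure has a simple description. Choose a slide of $d$ at random and retain it. Retain each other slide independently with probability $p$. Among the subjects connected to the chosen slide through retained slides, select $k$ at random. Then $\pi$ is the distribution of their treatments. In particular, $\pi$ may compare treatments that never meet in $d$.

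3.2. *The information lost at each reuse.* To deal with costs, we need a quantitative bound. Define
$$\eta=\frac{2(k-1)\kappa}{k(\kappa+1)(\kappa+2k-1)}. \tag{4}$$
A *bridge* is a design with two slides that share exactly one subject, its $2k-1$ subjects belonging to distinct treatments.

RESULT 2. (a) *For every $k\ge2$ and every design $d$,*
$$\operatorname{tr}C_d\le (k-1)p\,(N-\eta R).$$
*Equality holds for a bridge.*

(b) *If $k=2$, then $C_d=N_dM(\pi)$ for some design measure $\pi$ and some $0\le N_d\le N-\eta R$. For a bridge, one may take $N_d=2-\eta$, with $\pi$ supported on the three pairs formed from its treatments.*

With two channels, therefore, every design has exactly the information of an approximate biological design, and each reuse forfeits at least the fraction $\eta$ of a slide.

**4. Results under a cost constraint.**

4.1. *The threshold.* Let a slide cost 1 and a subject cost $c\ge0$. Then $d$ costs
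$$T_d=N+cm=(1+kc)N-cR.$$
Designs of different sizes are compared through $T_d\psi(C_d)$. The least value of this quantity over approximate biological designs is $(1+kc)\psi^*$. We say that biological replication *suffices* at $c$ if
$$T_d\,\psi(C_d)\ge(1+kc)\psi^*\qquad\text{for every design }d. \tag{5}$$
By Result 1, this holds at $c=0$. Since $T_d/(1+kc)$ is continuous and nonincreasing in $c$, it holds precisely for $0\le c\le c(\psi)$, for some threshold $c(\psi)$. Let
$$c^*=\frac{\eta}{1-k\eta}=\frac{2(k-1)\kappa}{k(\kappa^2+2\kappa+2k-1)}. \tag{6}$$

RESULT 3. (a) *If $k=2$, then every criterion satisfies*
$$c(\psi)\ge c^*=\frac{\kappa}{\kappa^2+2\kappa+3}.$$
*Equality holds if some optimal measure gives positive mass to all three pairs formed from some three treatments.*

(b) *For every $k\ge2$, if $v\ge2k-1$ and $\psi$ is symmetric, then $c(\psi)=c^*$.*

(c) *For every $k\ge2$ and every criterion, $c(\psi)\le2/\kappa$. Equality holds if $v=k$ and $\psi$ is symmetric.*

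The value $2/\kappa$ is the point at which duplicating a whole slide begins to pay. It is what the familiar allocation argument for nested replicates gives [cf. Cui and Churchill (2003)]. Parts (a) and (b) show how misleading that argument can be for incomplete blocks. Take $k=2$, a symmetric criterion and $\kappa=0.2$. The threshold is 10 with two treatments, but about $0.058$ with three or more.

For $k=2$, the largest value of $c^*$ is $(\sqrt3-1)/4\approx0.183$, attained at $\kappa=\sqrt3$. Hence, for a symmetric criterion with $v\ge3$, biological replication does not suffice at any variance ratio once a subject costs a fifth of a slide.

EXAMPLE 2. For the $3\times3$ factorial under the baseline parametrization with equal weights, the optimal measure computed by Zhang and Mukerjee (2012), Table 1, includes the pairs $(01,00)$, $(02,00)$ and $(02,01)$. This is the equality case of Result 3(a). At $\kappa=1$, for instance, the threshold is $1/6$.

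4.2. *Exact designs.* Rounding an optimal measure causes a loss of second order [cf. Pukelsheim and Rieder (1992)], whereas Result 2 charges a fixed amount for each reuse. This rules out the behavior in Example 1 for large experiments.

RESULT 4. *Let $k=2$, $0\le c<c^*$ and $\epsilon=\eta-c/(1+2c)$. Let $\psi$ be of the form (2), and let $\pi_1,\dots,\pi_s$ be the positive masses of an optimal measure. If the integer $n$ satisfies*
$$n\ge\frac2\epsilon\sum_{i=1}^s\frac1{\pi_i},$$
*then every design that minimizes $\psi(C_d)$ subject to $T_d\le n(1+2c)$ is biological.*

With $c=0$, this proves the suggestion of BM for exact designs, for every factorial and all positive weights, once the number of slides exceeds an explicit bound.

**5. Designs beyond the threshold.** In this section $k=2$. A *$j$-star* has $j\ge2$ subjects and $j-1$ slides, with one subject compared once with each of the others. It is a small reference design whose reference belongs to a treatment under study. A 2-star is a biological slide. The next result is most useful when biological variation dominates measurement error, the situation that BM describe as typical.

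RESULT 5. *For every design $d$ with $C_d\ne0$, there is a disjoint union $d'$ of stars, using no more slides and no more subjects, such that $C_{d'}\succeq C_d/(1+\kappa)$.*

Thus a restriction to stars retains efficiency at least $1/(1+\kappa)$, for all costs, budgets and criteria.

For symmetric criteria we can identify the optimum. A *mixture* is a finite collection of designs with nonnegative real multiplicities, run on separate subjects, so that information and cost add linearly. The *balanced mixture of $j$-stars* gives equal multiplicity to all assignments of $j$ distinct treatments to a $j$-star. Put
$$c_j=\frac{\kappa j(j-1)}{(1-\kappa)j^2+(1+3\kappa)j+2\kappa(1+\kappa)}. \tag{7}$$
For $\kappa<1$, we have $c_1=0$ and $c_2=c^*$, and $c_j$ increases to $\kappa/(1-\kappa)$.

RESULT 6. *Let $k=2$ and $\kappa\le1/5$, and let $\psi$ be symmetric.*

(a) *If $2\le j\le v$ and $c_{j-1}\le c\le c_j$, then the balanced mixture of $j$-stars is optimal among all mixtures of the same cost.*

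(b) *If $c_v<c\le1/\kappa$, then the balanced mixture of $v$-stars has efficiency at least $1-1/v$ among all mixtures of the same cost.*

The competitors include loops and all other arrangements with cycles. Table 1 illustrates the ranges in (a).

TABLE 1. *Ranges of $c$ over which $j$-stars are optimal, for $j\le v$*

| $\kappa$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ |
|---|---|---|---|---|
| 0.1 | 0–0.031 | 0.031–0.049 | 0.049–0.061 | 0.061–0.068 |
| 0.2 | 0–0.058 | 0.058–0.096 | 0.096–0.122 | 0.122–0.140 |

Star-like graphs also arise in Bailey (2007) and Johnson and Walters (2022). There the vertices are treatments, the observations are uncorrelated and slides are scarce. Here the vertices are subjects, and the stars persist however large the experiment is.

**6. Concluding remarks.**

6.1. *Robustness considerations.* BM also allow the biological variance to differ between treatments. With two channels, the conclusion of Result 1 continues to hold in that setting.

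RESULT 7. *Let $k=2$, and let treatment $i$ have biological variance $\gamma_i^2>0$. The information matrix of any design with $N$ slides equals*
$$\sum_{i<j}\frac{n_{ij}}{\gamma_i^2+\gamma_j^2+\delta^2}(e_i-e_j)(e_i-e_j)^T$$
*for some real $n_{ij}\ge0$ with $\sum n_{ij}\le N$, where the $e_i$ are the unit vectors.*

Formula (1) treats $\kappa$ as known, which can only favor designs with reuse. Under normality, the Fisher information for $\tau$ is $C_d/\gamma^2$, and $\tau$ is orthogonal to the variance components. Our lower bounds on variances therefore apply to all regular unbiased estimators when $\kappa$ is unknown. A biological design attains its own bound by ordinary least squares.

For $k=2$, dye effects of the kind in model (10) of BM are nuisance parameters and cannot increase the information. They cause no loss when a design is accompanied by its dye-reversed copy on fresh subjects, because the cross-information cancels. Hence Results 1, 3 and 6 persist for two channels under that model.

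6.2. *Further open issues.* For $k\ge3$ and nonsymmetric criteria, we have shown only that $0\le c(\psi)\le2/\kappa$. For $k=2$, the exact threshold remains open in cases not covered by the equality statements in Result 3, including the $2\times2$ measures of BM. Optimal designs above the threshold, outside the range of Result 6(a), also remain to be found.

## SUPPLEMENTARY MATERIAL: PROOFS

**A.1. Preliminaries.** The use of Laplacians and electrical networks in block design is reviewed by Bailey and Cameron (2009). Put
$$Q=\kappa(\kappa I+L)^{-1}=I-f(L),\qquad t(d)=\operatorname{tr}f(L).$$
A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Since $L1=0$, the matrix $Q$ is therefore nonnegative with unit row sums. It follows that $f(L)$ and $C_d$ have zero row sums and nonpositive off-diagonal entries. Also,
$$\operatorname{tr}C_d\le t(d), \tag{8}$$
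with equality when the subjects belong to distinct treatments. We shall use the operator monotonicity of $f$, which holds because inversion reverses the Loewner order.

The *incidence graph* of a design has the subjects and slides as vertices, with one edge for each channel. Its girth is the length of a shortest cycle, a double edge having length two. If $\bar\phi_b$ is the mean of a vector $\phi$ over the channels of slide $b$, then
$$(L\phi)_x=\sum k(\phi_x-\bar\phi_b), \tag{9}$$
the sum being over the channels occupied by $x$. The next lemma uses a standard covering construction.

LEMMA 1. *Given $d$ and $g$, there are an integer $\ell\ge1$ and a design with $\ell N$ slides, $\ell m$ subjects and information matrix $\ell C_d$, whose incidence graph has girth exceeding $g$. The largest number of channels occupied by a subject is unchanged.*

PROOF. Let $\mathcal E$ be the edge set of the incidence graph. Replace each vertex $x$ by copies $(x,z)$, $z\in\mathbb Z_2^{\mathcal E}$. Replace each edge $e=xb$ by the edges joining $(x,z)$ to $(b,z+1_e)$. Copies of a subject keep its treatment, and all degrees are preserved.

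A cycle of the new graph projects to a closed nonbacktracking walk that uses every edge an even number of times. The edges of this walk contain a cycle, so the girth is at least doubled.

Let $E$ be the incidence matrix of new subjects against old ones, and let $\ell=2^{|\mathcal E|}$. Then $E^TE=\ell I$ and $\tilde P=EP$, while (9) gives $\tilde LE=EL$. Hence the new information matrix is $\ell C_d$. Repeat the construction as needed. $\square$

**A.2. Proof of Result 1.** It is known that $Q$ is an average of projections over random spanning forests [see Pilavcı et al. (2021)]. That identity suggested the argument below, which keeps whole slides together.

By Lemma 1, we may assume that each slide contains $k$ distinct subjects. For a set $S$ of subjects, let $\Pi_S$ equal $I-J/|S|$ on $S$ and zero elsewhere. Then $L=\sum_bL_b$, where $L_b=k\Pi_b=V_bV_b^T$ and $V_b^TV_b=kI_{k-1}$.

Let $h>1$, $Y\succeq\kappa I$ and $U=V_b^TY^{-1}V_b$. For $a>0$,
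$$(Y+aL_b)^{-1}=Y^{-1}-Y^{-1}V_b(a^{-1}I+U)^{-1}V_b^TY^{-1}.$$
The eigenvalues of $U$ lie in $[0,k/\kappa]$. On this interval,
$$\frac{h^{-1}+\lambda}{1+\lambda}\le p_h:=\frac{k+\kappa/h}{k+\kappa}.$$
Thus $(I+U)^{-1}\preceq p_h(h^{-1}I+U)^{-1}$, and
$$(Y+L_b)^{-1}\succeq(1-p_h)Y^{-1}+p_h(Y+hL_b)^{-1}.$$
Apply this inequality to each slide in turn. At every step, the other terms sum to a matrix $Y\succeq\kappa I$. We obtain
$$Q\succeq \mathbb E\,\kappa\Big(\kappa I+h\sum_{b\in A}L_b\Big)^{-1},$$
where $A$ contains each slide independently with probability $p_h$. Letting $h\to\infty$ gives
$$f(L)\preceq\mathbb E\sum_K\Pi_K. \tag{10}$$
Here the probability is $p$, and $K$ runs over the subject sets of the connected components formed by the slides in $A$.

A component with $a$ slides has $k\le|K|\le a(k-1)+1$. Let $\bar\Pi_K$ be the average of $\Pi_S$ over the $k$-subsets of $K$. By symmetry and a comparison of traces,
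$$\bar\Pi_K=\frac{k-1}{|K|-1}\Pi_K,\qquad\text{so}\qquad \Pi_K\preceq a\bar\Pi_K.$$
Writing $K(b)$ for the component of $b$, we deduce from (10) that
$$f(L)\preceq\mathbb E\sum_{b\in A}\bar\Pi_{K(b)}=p\sum_b\mathbb E(\bar\Pi_{K(b)}\mid b\in A).$$
Multiplying by $P^T$ and $P$ gives $C_d\preceq NM(\pi)$, with $\pi$ as in Remark 1. $\square$

**A.3. Proof of Result 2.** Call a design *acyclic* if its incidence graph is a forest.

LEMMA 2. *In an acyclic design, root the component of a subject $x$ at $x$, and put $\phi_y=Q_{xy}/Q_{xx}$. If $z$ is the subject immediately preceding $y$ on the path from $x$, then $\phi_y\le\phi_z/(1+\kappa)$. In particular, $\phi_y\le1/(1+\kappa)$ for all $y\ne x$.*

PROOF. Let $b$ be the slide between $z$ and $y$, and let $D_y$ consist of $y$ and all subjects descended from it. The vector $(\kappa I+L)\phi$ vanishes off $x$. Summing over $D_y$ and using (9),
$$\kappa\sum_{w\in D_y}\phi_w=k(\bar\phi_b-\phi_y). \tag{11}$$
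Hence $(k+\kappa)\phi_y\le k\bar\phi_b$. It suffices to consider the child $y$ of $b$ with the largest value of $\phi$. For this child, $k\bar\phi_b\le\phi_z+(k-1)\phi_y$, which proves the claim. Outside the component, $\phi$ is zero. $\square$

A *split* divides the channels of one subject into two nonempty sets and assigns these to two different subjects. It reduces $R$ by one. Put
$$\Delta=(k-1)p\eta=\frac{2\kappa(k-1)^2}{(\kappa+1)(\kappa+k)(\kappa+2k-1)}.$$

LEMMA 3. *Every split in an acyclic design increases $t$ by at least $\Delta$.*

PROOF. Let $B$, $L$ and $Q$ refer to the design after the split. The two new subjects $x_1,x_2$ lie in different components. Let $a_1,a_2$ be their columns in $B$, and put $\Sigma=\kappa I+BB^T$. Then
$$a_1^T\Sigma^{-1}a_2=0,\qquad u_i:=a_i^T\Sigma^{-1}a_i=1-Q_{x_ix_i}<1.$$
Before the split, the corresponding matrix was $\Sigma+a_1a_2^T+a_2a_1^T$, whose determinant is $(1-u_1u_2)\det\Sigma$. Since
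$$t=N(k-1)-\kappa\,\partial_\kappa\log\det\Sigma,$$
the increase in $t$ equals $\kappa\,\partial_\kappa\log(1-u_1u_2)$.

For $x=x_i$, Lemma 2 and the unit row sums of $Q$ give
$$-\kappa\,\partial_\kappa u_i=(Q-Q^2)_{xx}=\sum_{y\ne x}Q_{xy}(Q_{xx}-Q_{xy})\ge\frac{\kappa}{1+\kappa}u_i(1-u_i).$$
The increase is therefore at least $\kappa H(u_1,u_2)/(1+\kappa)$, where
$$H(u_1,u_2)=\frac{u_1u_2(2-u_1-u_2)}{1-u_1u_2}.$$
This symmetric function is nondecreasing in each argument on $[0,1)^2$, because
$$\frac{\partial H}{\partial u_1}=\frac{u_2(1-u_1)(2-u_2-u_1u_2)}{(1-u_1u_2)^2}.$$
If slide $b$ contains $x_i$, then $f(L)\succeq f(k\Pi_b)=p\Pi_b$. Hence $u_i\ge u_0:=(k-1)/(k+\kappa)$. Finally,
$$\frac{\kappa}{1+\kappa}H(u_0,u_0)=\frac{\kappa}{1+\kappa}\,\frac{2u_0^2}{1+u_0}=\Delta.\qquad\square$$

We now pass to an arbitrary design $d$. Suppose that no subject occupies more than $D$ channels. For all designs with this property, the eigenvalues of $BB^T$ lie in $[0,kD]$. Fix $\zeta>0$, and choose a polynomial $q$ of some degree $r$ with
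$$\int_0^{kD}|f'(\lambda)-q'(\lambda)|\,d\lambda\le\zeta.$$
A split changes $BB^T$ by a matrix with at most one positive and one negative eigenvalue. By interlacing, the number of eigenvalues exceeding any $\lambda$ changes by at most one. Integrating against $f'-q'$ shows that the changes in $\operatorname{tr}f(BB^T)=t$ and in $\operatorname{tr}q(BB^T)$ differ by at most $\zeta$.

Partition $BB^T$ into blocks indexed by pairs of slides. Each block depends only on its two slides, and vanishes unless they have a subject in common. Expand the traces of the powers of $BB^T$ in these blocks. It follows that a split at $x$ changes $\operatorname{tr}q(BB^T)$ by the same amount as it does in the subdesign formed by the slides within distance $r+1$ of $x$ in the incidence graph, together with their subjects. If the girth exceeds $2r+5$, this subdesign is acyclic. Lemma 3, with the preceding estimate applied to both designs, then shows that the split increases $t$ by at least $\Delta-2\zeta$.

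Take a design $\tilde d$ from Lemma 1 with girth exceeding $2r+5$. Splitting cannot decrease the girth. After $\ell R$ splits we reach a biological design, for which $t=\ell N(k-1)p$. By (8),
$$\ell\operatorname{tr}C_d\le t(\tilde d)\le\ell N(k-1)p-\ell R(\Delta-2\zeta).$$
Dividing by $\ell$ and letting $\zeta\to0$ proves the inequality in (a).

For a bridge, the nonzero eigenvalues of $L$ are $1$, $2k-1$ and $k$, the last with multiplicity $2k-4$. Equality follows from $2f(k)-f(1)-f(2k-1)=\Delta$.

For (b), Section A.1 shows that $C_d=\sum_{i<j}a_{ij}(e_i-e_j)(e_i-e_j)^T$ with $a_{ij}\ge0$. A biological slide comparing $i$ and $j$ contributes $\frac p2(e_i-e_j)(e_i-e_j)^T$. Hence $C_d=N_dM(\pi)$ with $N_d=\operatorname{tr}C_d/p$, and (a) applies. $\square$

**A.4. Proof of Result 3.** If a mixture violates the inequality in (5), then so does an exact design. Indeed, multiplying all multiplicities by a large constant and rounding them up loses no information and adds only a bounded cost. Note also that $c\le c^*$ is equivalent to $c/(1+kc)\le\eta$. In that case,
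$$N-\eta R\le T_d/(1+kc). \tag{12}$$
If $c>c^*$, the cost of a bridge satisfies
$$2+(2k-1)c<(2-\eta)(1+kc). \tag{13}$$

(a) For $c\le c^*$, Result 2(b) and (12) yield (5). Let $c>c^*$, and let an optimal measure $\pi$ contain the three pairs in question. A bridge on these treatments has information $(2-\eta)M(\pi')$, with $\pi'$ supported on those pairs. Replace a small multiple of $\pi'$ within $\pi$ by the equivalent multiple of the bridge. The information is unchanged, and by (13) the cost is strictly smaller.

(b) By (3), the uniform measure on sets of $k$ distinct treatments is optimal, and $\psi^*=\psi_0/\{(k-1)p\}$. For $c\le c^*$, (5) follows from (3), Result 2(a) and (12). For $c>c^*$, take all bridges with equal multiplicity. This mixture attains equality in (3) and in Result 2(a), so it violates (5) by (13).

(c) Repeating a biological slide with the same subjects multiplies its information by $2(k+\kappa)/(2k+\kappa)$ and its cost by $(2+kc)/(1+kc)$. The first factor is larger precisely when $c>2/\kappa$. Duplicating every slide of an optimal measure proves the upper bound.

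Now let $v=k$, and let subject $x$ occupy $d_x$ channels. We have $L\preceq k\operatorname{diag}(d_x)$, and $P$ may be replaced by $P(I-J/k)$ in (1). Hence
$$\operatorname{tr}C_d\le(1-1/k)\sum_xf(kd_x),\qquad T_d=\sum_x(d_x/k+c).$$
The ratio $f(ka)/(a/k+c)$ is a decreasing function of $a+\kappa c/a$. If $\kappa c\le2$, it is maximized over positive integers at $a=1$. Thus $\operatorname{tr}C_d/T_d\le(k-1)p/(1+kc)$, and (3) gives (5). $\square$

**A.5. Proof of Result 4.** Write $X^TM(\pi)X=A=\sum\pi_ix_ix_i^T$, where $x_ix_i^T$ is the information from one slide of type $i$. The first-order condition for optimality [Silvey (1980)] gives $x_i^TA^{-1}WA^{-1}x_i=\psi^*$ at every support point.

Choose integers $n_i$ with sum $n$ and $|n_i-n\pi_i|<1$. Since $0<\epsilon<1$, we have $n\pi_i\ge2$, and so $n_i\ge n\pi_i/2$. By the Gauss–Markov theorem,
$$\Big(\sum n_ix_ix_i^T\Big)^{-1}\preceq A^{-1}\Big(\sum\frac{\pi_i^2}{n_i}x_ix_i^T\Big)A^{-1}.$$
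The biological design with frequencies $n_i$ therefore has criterion value at most
$$\psi^*\sum\frac{\pi_i^2}{n_i}=\frac{\psi^*}{n^2}\Big\{n+\sum\frac{(n\pi_i-n_i)^2}{n_i}\Big\}\le\frac{\psi^*(n+\epsilon)}{n^2}<\frac{\psi^*}{n-\epsilon}.$$
A design within the budget and with $R\ge1$ has $N-\eta R\le n-\epsilon R\le n-\epsilon$. By Result 2(b), its criterion value is at least $\psi^*/(n-\epsilon)$. $\square$

**A.6. Proofs of Results 5 and 6.** Regard the subjects as vertices and the slides as edges. For Result 5, discard components with one subject, and replace every other component $K$ by a star on the same subjects. This requires no more slides. On $K$, the original matrix $f(L)$ is at most $\Pi_K$. The nonzero Laplacian eigenvalues of a star are at least 1, so the new matrix is at least $\Pi_K/(1+\kappa)$. This proves Result 5.

For a $j$-star, the value of $t$ is
$$t_j=\frac{j-2}{1+\kappa}+\frac{j}{j+\kappa}=\frac{(j-1)(j+2\kappa)}{(1+\kappa)(j+\kappa)}.$$
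Result 6 needs one bound for trees and another for components with cycles.

LEMMA 4. *If $\kappa\le1/5$, every tree on $j\ge2$ subjects has $t\le t_j$.*

PROOF. Use induction on $j$, the case $j=2$ being trivial. By the Sherman–Morrison formula, attaching a new leaf to a vertex $x$ increases $t$ by
$$\frac{1+\sum_yQ_{xy}^2}{1+\kappa+Q_{xx}}.$$
If the old tree is a star centered at $x$, the new tree is a star. Otherwise, since $t_{j+1}-t_j\ge1/(1+\kappa)$, it suffices to bound the increase by $1/(1+\kappa)$. With $\phi$ as in Lemma 2, this bound is equivalent to
$$\sum_y\phi_y\{(1+\kappa)\phi_y-1\}\le0. \tag{14}$$
The term $y=x$ equals $\kappa$, and all other terms are nonpositive.

Some neighbor $w$ of $x$ has a child. Put $a=\phi_w$ and $s=\sum_{y\in D_w}\phi_y$. By (11) and Lemma 2,
$$1-a=\kappa s\ge\kappa a+\frac{\kappa a}{1+\kappa}.$$
Hence $a\le(1+\kappa)/\beta$, where $\beta=1+3\kappa+\kappa^2$. Lemma 2 also bounds the contribution of $D_w$ to (14) by
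$$a\{(1+\kappa)a-1\}+(a-1)(s-a)=\kappa a^2-\frac{(1-a)^2}{\kappa}.$$
This expression increases with $a$ on $[0,1]$. At $a=(1+\kappa)/\beta$ it equals $-\kappa(3+2\kappa)/\beta^2$, which is at most $-\kappa$ because $\beta^2<3$. This proves (14). $\square$

LEMMA 5. *If $\kappa\le1/5$, every two-channel design satisfies*
$$t(d)\le\frac{m}{1+\kappa}+\frac{\kappa(N-m)}{(1+\kappa)^2}.$$

PROOF. Slides comparing a subject with itself contribute nothing to $L$ and will be ignored in sums over edges. Put $G=(\kappa I+L)^{-1}$, $r_x=G_{xx}$ and $\alpha=1/(1+\kappa)\ge5/6$. The diagonal of $(\kappa I+L)G=I$ gives
$$0\le1-\kappa r_x=\sum_{\text{edges }xy}(r_x-G_{xy}). \tag{15}$$
For an edge $xy$, let $g=G_{xy}\ge0$, $z_1=r_x-g$, $z_2=r_y-g$ and $z=z_1+z_2>0$. We claim that
$$F:=(2\alpha-r_x)_+z_1+(2\alpha-r_y)_+z_2\le\alpha^2. \tag{16}$$
If either positive part vanishes, this follows from $(2\alpha-r)_+r\le\alpha^2$. Otherwise,
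$$F=2\alpha z-z^2+2z_1z_2-gz.$$
The inverse of the principal submatrix of $G$ on $\{x,y\}$ is a Schur complement of $\kappa I+L$. Forming this complement subtracts an entrywise nonnegative matrix, so its off-diagonal entry is at most $-1$. Thus $g\ge r_xr_y-g^2$, that is,
$$g(1-z)\ge z_1z_2.$$
If $z\ge2/3$, then $gz\ge2z_1z_2$, and $F\le2\alpha z-z^2\le\alpha^2$. If $z<2/3$, use $z_1z_2\le z^2/4$ and put $h=2-3z>0$. Then
$$4(1-z)(\alpha^2-F)\ge(5/3-2z)^2(1-z)-z^2(2-3z)=\frac{1-7h+20h^2+h^3}{27}.$$
This is positive, since $1-7h+20h^2$ has negative discriminant. So (16) holds.

Sum (16) over the edges and use (15) to get
$$N\alpha^2\ge\sum_x(2\alpha-r_x)(1-\kappa r_x)=\sum_x\{\alpha^2-(r_x-\alpha)+\kappa(r_x-\alpha)^2\}.$$
Hence $\sum r_x\ge m\alpha-(N-m)\alpha^2$. Substituting in $t=m-\kappa\sum r_x$ completes the proof. $\square$

To prove Result 6, let
$$\rho_j=\frac{t_j}{j-1+cj}=\frac{j+2\kappa}{(1+\kappa)(j+\kappa)\{1+cj/(j-1)\}},\qquad\rho=\sup_{j\ge2}\rho_j.$$
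Letting $j\to\infty$ shows that $\rho\ge1/\{(1+\kappa)(1+c)\}$. By Lemma 4, a tree component has $t$ at most $\rho$ times its cost. Any other component has $N\ge m$. In both parts of the result $c\le1/\kappa$, so Lemma 5 gives, for such a component,
$$t\le\frac{(1+c)m+(N-m)}{(1+\kappa)(1+c)}\le\rho(N+cm).$$
By (8), every mixture has $\operatorname{tr}C$ at most $\rho$ times its cost.

The balanced mixture of $j$-stars has trace $\rho_j$ per unit cost and attains equality in (3). Cross-multiplication shows that $\rho_{j+1}-\rho_j$ has the sign of $c-c_j$. Since $c_j$ is increasing, (a) follows. Under (b), $\rho_j\le\rho_v$ for $j\le v$, while for $j>v$,
$$\frac{\rho_j}{\rho_v}\le\frac{1+cv/(v-1)}{1+c}\le\frac v{v-1}.\qquad\square$$

**A.7. Proof of Result 7.** Slides comparing a subject with itself carry no information and may be deleted. Let $\Gamma$ be the diagonal matrix of the subject variances $\gamma_x^2$, and put
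$$\Sigma=\delta^2I+B\Gamma B^T,\qquad G=(\Gamma^{-1}+\delta^{-2}L)^{-1}.$$
The information matrix is $P^TFP$, where
$$F=B^T\Sigma^{-1}B=\Gamma^{-1}-\Gamma^{-1}G\Gamma^{-1}.$$
Since $G$ is entrywise nonnegative and $F1=0$, we have $F=\sum_{x<y}a_{xy}(e_x-e_y)(e_x-e_y)^T$ with $a_{xy}\ge0$. It suffices to show that
$$N':=\sum_{x<y}a_{xy}(\gamma_x^2+\gamma_y^2+\delta^2)=\operatorname{tr}(\Gamma F)+\tfrac12\delta^2\operatorname{tr}F$$
is at most $N$.

We have $\operatorname{tr}(\Gamma F)=N-\delta^2\operatorname{tr}\Sigma^{-1}$ and $\Sigma^{-1}=\delta^{-2}I-\delta^{-4}BGB^T$. The diagonal entries of $BB^T$ equal 2. Therefore
$$N'-N=\tfrac12\delta^2\operatorname{tr}\{\Sigma^{-1}(BB^T-2I)\}=-\frac1{2\delta^2}\sum(e_x-e_y)^TG(e_x-e_z),$$
where the sum runs over all subjects $x$ and all ordered pairs of distinct slides $xy$, $xz$ at $x$.

Each summand equals $h_x-h_y$ for $h=G(e_x-e_z)$. The vector $h$ is nonzero and $1^T\Gamma^{-1}h=0$, so its maximum is positive. At a maximizing vertex, the entry of $(\Gamma^{-1}+\delta^{-2}L)h=e_x-e_z$ is then positive. That vertex must be $x$. Every summand is thus nonnegative, and $N'\le N$. $\square$
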